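# A Short Proof of Rohn's Formulae for the Norm $\|A\|_{\infty,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rohn's five formulae for the norm $\|A\|_{\infty,1}$ of an MC-matrix are derived together from one cycle of six elementary inequalities. The proof is self-contained and applies to every real symmetric positive definite matrix.

**Key words.** Matrix norm, positive definite matrix, quadratic form, distance to singularity, maximum cut

## 1 Introduction

The main result of Rohn's report [7, Thm. 2] states that six quantities attached to an MC-matrix $A$ coincide. They are the norm $\|A\|_{\infty,1}$, four numbers given by optimization problems, and the reciprocal of the distance from $A^{-1}$ to singularity. The equalities are proved there one at a time, using two convexity arguments, the sign pattern of $Az$ for $z\in\{-1,1\}^n$, an equivalence for interval matrices from [6], and the Gastinel–Kahan theorem [4].

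In Theorem 1 below we order the six quantities in a cycle so that each is bounded by the next. The link that makes this possible comes from evaluating the quadratic form of $A^{-1}$ at a null vector of a nearest singular matrix. Of the tools just listed, only the rank-one perturbation from the Gastinel–Kahan proof remains, and it is written out. Symmetry and positive definiteness are the only assumptions. Section 2 verifies them for MC-matrices, section 3 contains the proof, and section 4 recovers the NP-hardness of computing the common value. The appendix compares the argument with earlier ones.

## 2 MC-matrices

All matrices are real and $n\times n$. We restate the definition from [7] in terms of graphs.

**Definition** The *MC-matrix* of a simple graph with vertices $1,\ldots,n$ and edge set $E$ is $A=nI-A_0$, where $A_0$ is the adjacency matrix of the graph.

Both facts in this section are known [7, Props. 1 and 2], the second going back to Poljak and Rohn [5]. They can be read off from the usual expression for the quadratic form of a graph Laplacian.

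**Proposition 1** *Every MC-matrix is symmetric positive definite.*

*Proof.* Symmetry is inherited from $A_0$. Since each vertex degree $k_i$ is at most $n-1$,

$$x^TAx=\sum_{\{i,j\}\in E}(x_i-x_j)^2+\sum_i(n-k_i)x_i^2 \tag{1}$$

is positive for $x\neq0$. □

The second fact is needed only for Corollary 2.

**Proposition 2** *Let $A$ be the MC-matrix of a graph with $m$ edges, and let $c$ be the largest number of edges joining a set of vertices to its complement. Then*

$$\max\{z^TAz;\ z\in\{-1,1\}^n\}=4c+n^2-2m.$$

*Proof.* Put $x=z$ in (1). The first sum is four times the number of edges joining $\{i;\ z_i=1\}$ to its complement, and the second is $n^2-2m$. □

## 3 The result

We keep the notation of [7]: $e=(1,\ldots,1)^T$, vector inequalities are componentwise, and

$$\|A\|_{\infty,1}=\max\{\|Ax\|_1;\ \|x\|_\infty=1\},\qquad d(B)=\min\{\max_{i,j}|\Delta_{ij}|;\ B-\Delta\text{ singular}\}.$$

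The vector $z=\operatorname{sgn}x$ has $z_i=1$ where $x_i\ge0$ and $z_i=-1$ elsewhere, so that $z^Tx=\|x\|_1$.

**Theorem 1** *If $A$ is symmetric positive definite, in particular if it is an MC-matrix, then*

$$\begin{aligned}
\|A\|_{\infty,1}&=\max\{z^TAz;\ z\in\{-1,1\}^n\}\\
&=\max\{x^TAx;\ -e\le x\le e\}\\
&=\max\{\|x\|_1;\ -e\le A^{-1}x\le e\}\\
&=\frac{1}{\min\{x^TA^{-1}x;\ \|x\|_1=1\}}\\
&=\frac{1}{d(A^{-1})}.
\end{aligned}$$

*Proof.* Call the three maxima $\alpha,\beta,\gamma$, in this order, call the minimum $\mu$, and put $d=d(A^{-1})$. These extrema are attained, by compactness and because the singular matrices form a closed set. They are positive, since $A$ and $A^{-1}$ are positive definite. We show that

$$\alpha\le\beta\le\|A\|_{\infty,1}\le\gamma\le\frac1d\le\frac1\mu\le\alpha. \tag{2}$$

1) The first three inequalities follow from the definitions. Sign vectors lie in the cube $-e\le x\le e$. On this cube, $x^TAx\le\|Ax\|_1\le\|A\|_{\infty,1}$. If $\|y\|_\infty=1$, then $x=Ay$ satisfies the constraint defining $\gamma$.

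2) Let $x$ attain $\gamma$, and put $\Delta=\frac1\gamma(A^{-1}x)(\operatorname{sgn}x)^T$. Then $|\Delta_{ij}|\le 1/\gamma$ for all $i,j$, and $(A^{-1}-\Delta)x=0$ with $x\ne0$. Hence $d\le1/\gamma$.

3) Let $\Delta$ attain $d$, and take a null vector $x$ of $A^{-1}-\Delta$ with $\|x\|_1=1$. Then

$$\mu\le x^TA^{-1}x=x^T\Delta x\le d\sum_{i,j}|x_i||x_j|=d.$$

4) Let $x$ attain $\mu$, and put $z=\operatorname{sgn}x$, so that $z^Tx=1$. Then

$$0\le(x-\mu Az)^TA^{-1}(x-\mu Az)=\mu-2\mu+\mu^2z^TAz\le\mu(\mu\alpha-1).$$

Hence $1/\mu\le\alpha$, and equality holds throughout (2). □

**Note** The perturbation in 2) is that of Gastinel and Kahan ([4]; see also [2, Thm. 6.5]). Step 4) is the Cauchy–Schwarz inequality $(z^Tx)^2\le(z^TAz)(x^TA^{-1}x)$, written with its standard proof.

## 4 Corollaries

Within the symmetric matrices, the assumption of Theorem 1 cannot be weakened.

**Corollary 1** *A nonsingular symmetric matrix $A$ satisfies all the equalities of Theorem 1 if and only if it is positive definite.*

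*Proof.* Sufficiency is Theorem 1. Conversely, $\|A\|_{\infty,1}=1/\mu$ forces $\mu>0$. Thus $A^{-1}$ is positive definite, and so is $A$. □

For the complexity consequence (cf. [7, Cors. 7 and 9]) we use the theorem of Garey, Johnson and Stockmeyer [1]: given a simple graph and a positive integer $K$, it is NP-complete to decide whether the number $c$ of Proposition 2 is at least $K$.

**Corollary 2** *For MC-matrices, it is NP-hard to compute the common value in Theorem 1, even with an absolute error less than $2$.*

*Proof.* Given a graph, form its MC-matrix, and let $\nu$ be a rational approximation of this accuracy. By Theorem 1 and Proposition 2,

$$\left|\tfrac14(\nu-n^2+2m)-c\right|<\tfrac12,$$

so rounding to the nearest integer yields $c$. □

## 5 Appendix: Earlier proofs

Neither the equalities of Theorem 1 nor the individual devices in its proof are claimed as new. Apart from [7], the closest work is the following.[^1]

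- Rohn [8] extended $\|A\|_{\infty,1}=\alpha$ to symmetric positive semidefinite matrices. The argument first reduces the norm to a maximum of $y^TAz$ over pairs of sign vectors, and then uses $(y-z)^TA(y-z)\ge0$.
- The equality $\|A\|_{\infty,1}=1/d$ holds for all nonsingular $A$ by the Gastinel–Kahan theorem [2, 4]. Poljak and Rohn [5] reached it through interval matrices.
- Hladík [3, Thm. 5] showed that $1/\alpha$ is the distance, in the largest-entry norm, from $A^{-1}$ to the symmetric matrices that are not positive definite. He uses Hertz's eigenvalue formula, a rank-one determinant formula and continuity of eigenvalues. This distance is identified with $\mu$ in part 4) of the proof of [7, Thm. 2].
- Wolf [9] proved an analogue of $1/\mu=\alpha=\|A\|_{\infty,1}$ for forms on the hyperplane $e^Tx=0$. His use of the Cauchy–Schwarz inequality is close to our step 4).

Even with a direct argument substituted for each cited result, a proof that treats the five equalities separately has ten halves:

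| Equality | Half whose argument is kept | Other half, and its usual proof |
|---|---|---|
| $\alpha=\beta$ | $\le$, in 1) | a convex function on a cube is maximal at a vertex |
| $\alpha=\Vert A\Vert_{\infty,1}$ | $\le$, in 1) | reduction to vertices, then the sign pattern or $(y-z)^TA(y-z)\ge0$ |
| $\Vert A\Vert_{\infty,1}=\gamma$ | $\le$, in 1) | reverse substitution and scaling |
| $\Vert A\Vert_{\infty,1}=1/d$ | $\le$, in 2) | a norm estimate at a null vector |
| $1/\mu=\alpha$ | $\le$, in 4) | construction of a minimizer from a maximizing sign vector |

The simplification is that the single line 3), $\mu\le d$, replaces all five arguments in the last column. In particular, the attainment of $\beta$ and $\|A\|_{\infty,1}$ at a vertex of the cube becomes a consequence of the proof.

[^1]: The accounts of [8] and [9] are given from memory. No proof in this note depends on them.
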